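# Higher Functions and Univalence within Naive Set-Theoretic Type Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

McAllester gave a naive compositional semantics, sound for the substitution of isomorphics, for a type theory of sets and classes whose functions are confined to sets. Assuming infinitely many inaccessible cardinals, we extend his theorem to an infinite cumulative hierarchy of univalent universes, with function types and identity types at every level. A type still denotes a bare collection of values, typing is membership, and a lambda expression denotes its graph. Function types between sets contain all functions, while higher function types contain the functions that are values. This provides the higher functions that McAllester proposed as an extension. His other proposal, definite description up to isomorphism, is shown to be sound for closed types and inconsistent for types with a free set variable.

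## 1 Introduction

The simplest reading of dependent type theory takes a type to be a collection and $e:\sigma$ to be membership. On this reading the class of groups is nothing more than the groups in it. McAllester [1] showed that such a *naive* semantics can nevertheless account for isomorphism. He constructed a space of values in which the members of a class determine its isomorphism relation $=_\sigma$, and proved the soundness of a proof system whose central rule is

$$\frac{\Gamma\vdash\sigma,\tau:\mathbf{Class}\qquad \Gamma;x:\sigma\vdash e[x]:\tau\qquad \Gamma\vdash u=_\sigma w}{\Gamma\vdash e[u]=_\tau e[w]}.$$

That system has no functions on proper classes, no variables ranging over classes, and no identity types. Our main result, Theorem 3.2, removes all three restrictions and validates univalence. It assumes one inaccessible cardinal for each universe.

**Higher Functions.** Constructions such as the fundamental group are functions on classes. In [1, §6] rules for such functions are proposed and their semantics is left open. The later papers [2, 3, 4] also keep function values at the level of sets, treating functors as open terms or macros. Here functions of every order are values, and one can quantify over them. The isomorphism classes of the type $\mathbf{Set}\to\mathbf{Set}$, for example, are the endofunctors of the groupoid of sets up to natural isomorphism (Proposition 6.2).

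**Voldemort's Theorem.** A higher function type cannot contain every function. Let $\mathbf{Two}$ be the class of two-element sets. Given $c:\Pi_{\alpha:\mathbf{Two}}\,\alpha$, the formula $x=_\alpha c(\alpha)$ would separate the isomorphic pointed sets $(\mathbf{Bool},\mathbf{True})$ and $(\mathbf{Bool},\mathbf{False})$. So this product of nonempty sets must be empty. We show that one restriction deals with all such cases: the members of a type must belong to a fixed space of values.

**Cryptomorphism and Univalence.** Classes related by mutually inverse natural functions are called cryptomorphic in [1]. Under univalence such classes are isomorphic as members of $\mathbf{Class}$, so the substitution rule applies to them as well. Values now need more than the groupoid structure used in [1], since a hierarchy of univalent universes has nontrivial homotopy in unbounded dimensions [18].

**Definite Descriptions.** The second extension proposed in [1] is an operator $\mathbf{The}(\sigma,u)$ that selects a representative of the isomorphism class of $u$. Free variables are noted there as a difficulty. We show that the proposed rules are inconsistent with the original system, already for a type with one free set variable. For closed types they are sound.

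**Naive Semantics vs. the Simplicial Model.** The usual types-as-sets interpretation [5] refutes univalence. The groupoid model [6] and Voevodsky's simplicial model [7] interpret a type as a fibration and a term as a section. Coquand and Sterbac [9] justify interpreting unannotated syntax in such models by a syntactic translation. Gylterud and Stenholm [10] go in the direction opposite to ours, building material sets inside univalent type theory. We know of no earlier naive semantics for a hierarchy of univalent universes.

The consistency of univalence, and the homotopy theory behind it, come from [7]. Our contribution is a space of values in which a Kan fibration can be recovered from a bare collection and a map of fibrations from a bare graph. We use several known devices:

- a cumulative hierarchy inside a topos [13];
- the description of geometric realization due to Besser, Drinfeld and Grayson [11];
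- realignment of universes [14];
- the classical idea, familiar from Grassmannians, of classifying bundles by subobjects of one large space.

Pitts's nominal presentation of cubical sets [12] likewise gathers cells of all dimensions into a single set.

## 2 Syntax and Semantics

The expressions are variables, constants, and

$$(a,b),\quad \pi_i(e),\quad \lambda x{:}\sigma\;e,\quad f(e),\quad \Sigma_{x:\sigma}\tau,\quad \Pi_{x:\sigma}\tau,\quad S_{x:\sigma}\Phi,\quad \mathrm{Id}_\sigma(a,b),$$
$$\neg\Phi,\quad \Phi\vee\Psi,\quad \forall x{:}\sigma\;\Phi,\quad a=_\sigma b.$$

The constants include $\mathbf{Bool}$, an interval $\mathbb I$ with ends $0$ and $1$, and universes $U_0,U_1,\dots$. We write $\mathbf{Set}$, $\mathbf{Class}$ and $\mathbf{Type}$ for $U_0$, $U_1$ and $U_2$. The notations $\times$, $\to$, $\circ$, $\exists$ and so on are the usual abbreviations.

A *tagged object* is an atom, a truth value, or a pair, collection or function built in a well-founded way from tagged objects. A collection is determined by its members and a function by its graph.

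A *value space* is a sequence $\mathbb V_0\subseteq\mathbb V_1\subseteq\cdots$ of sets of tagged objects, each closed under taking components, members, inputs and outputs. It comes with a collection $\mathbb I\in\mathbb V_0$, members $0,1\in\mathbb I$, and values for any further constants. The *values* are the elements of $\mathbb V=\bigcup_i\mathbb V_i$.

A *path* from $a$ to $b$ in a collection $\sigma$ is a function $p\in\mathbb V$ from $\mathbb I$ to $\sigma$ with $p(0)=a$ and $p(1)=b$. We call $\sigma$ *discrete* if no path in it joins distinct members.

The following clauses define well-formedness and meaning together. A well-formed context $\Gamma$ denotes a set $[\![\Gamma]\!]$ of variable interpretations. An expression $e$ that is well formed in $\Gamma$ denotes an object $[\![e]\!]\rho$ for each $\rho\in[\![\Gamma]\!]$. Subexpressions are always required to be well formed, in $\Gamma;x{:}\sigma$ when they lie under a binder $x{:}\sigma$. Side conditions must hold for every interpretation.

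1. $[\![\epsilon]\!]$ contains only the empty interpretation. If $\sigma$ denotes a collection and $x$ is new, then $[\![\Gamma;x{:}\sigma]\!]$ consists of the $\rho[x\leftarrow v]$ with $\rho\in[\![\Gamma]\!]$ and $v\in[\![\sigma]\!]\rho$. If $\Phi$ denotes a truth value, then $[\![\Gamma;\Phi]\!]$ consists of the $\rho\in[\![\Gamma]\!]$ making it true.
2. A declared variable $x$ denotes $\rho(x)$. The constant $\mathbf{Bool}$ denotes $\{\mathbf{True},\mathbf{False}\}$. The universe $U_0$ denotes the collection of discrete collections in $\mathbb V_0$. For $i\ge1$, $U_i$ denotes the collection of all collections in $\mathbb V_i$. Other constants denote their assigned values.
3. Pairing denotes pairing. If $e$ denotes a pair, then $\pi_i(e)$ denotes its $i$th component.
4. $\lambda x{:}\sigma\;e$ denotes the function $v\mapsto[\![e]\!]\rho[x\leftarrow v]$ on $[\![\sigma]\!]\rho$. If $f$ denotes a function with $[\![e]\!]\rho$ in its domain, then $f(e)$ denotes the output.
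5. Applied to expressions denoting truth values, $\neg$, $\vee$ and $\forall$ have their classical meanings.
6. If $\tau$ denotes a collection, then $\Sigma_{x:\sigma}\tau$ denotes the collection of all $(v,w)$ with $v\in[\![\sigma]\!]\rho$ and $w\in[\![\tau]\!]\rho[x\leftarrow v]$. If $\Phi$ denotes a truth value, then $S_{x:\sigma}\Phi$ denotes the collection of members of $[\![\sigma]\!]\rho$ satisfying it.
7. If $\tau$ denotes a collection, then $\Pi_{x:\sigma}\tau$ denotes the collection of all functions $f\in\mathbb V$ with domain $[\![\sigma]\!]\rho$ such that $f(v)\in[\![\tau]\!]\rho[x\leftarrow v]$ for all $v$.
8. If $a$ and $b$ denote members of $[\![\sigma]\!]\rho$, then $\mathrm{Id}_\sigma(a,b)$ denotes the collection of paths between them in $[\![\sigma]\!]\rho$. The formula $a=_\sigma b$ is true when there is such a path.

The statements $\Gamma\models e:\sigma$, $\Gamma\models a\doteq b$ and $\Gamma\models\Phi$ assert well-formedness together with membership, equality and truth, respectively, for all $\rho\in[\![\Gamma]\!]$. A rule is *sound* if it preserves this notion of validity.

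**Lemma 2.1 (Substitution).** Let $\Gamma$ and $\Delta$ be well formed.

(a) Let $\theta$ map the variables of $\Delta$ to expressions well formed in $\Gamma$. Suppose that $\rho_\theta:x\mapsto[\![\theta x]\!]\rho$ is in $[\![\Delta]\!]$ for every $\rho\in[\![\Gamma]\!]$. If $e$ is well formed in $\Delta$, then $e\theta$ is well formed in $\Gamma$ and $[\![e\theta]\!]\rho=[\![e]\!]\rho_\theta$.

(b) If $\Gamma\models u\doteq w$, then replacing $u$ by $w$ without capture preserves well-formedness and meaning in every extension of $\Gamma$.

*Proof.* Use induction on the expression. In every clause the side condition and the result depend only on the meanings of the immediate subexpressions, and the side condition is universally quantified over interpretations. Under a binder we extend $\theta$ by $x\mapsto x$. We first prove (a) when $\theta$ maps variables to variables. This gives the weakening needed under binders in the general case and in (b). ∎

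## 3 Inference Rules

We omit the ambient context $\Gamma$. Types may belong to any universe unless we say otherwise.

**(A) Basic rules.** These are:

- context formation, assumption and weakening;
- formation of Boolean expressions, and classical logic for $\neg,\vee,\forall$;
- the equivalence, congruence and replacement rules for $\doteq$;
- introduction and elimination for $S$, $\Sigma$ and $\Pi$, with the $\beta$-rules and $p\doteq(\pi_1p,\pi_2p)$;
- extensionality: for $f,g:\Pi_{x:\sigma}\tau$, from $x{:}\sigma\vdash f(x)\doteq g(x)$ infer $f\doteq g$.

**(B) Universe rules.** We have $\mathbf{Bool}:U_0$ and $U_i:U_{i+1}$, and $\sigma:U_i$ gives $\sigma:U_{i+1}$. Each $U_i$ is closed under $\Sigma$, $\Pi$, $S$ and $\mathrm{Id}$.

**(C) Set rules.** For $\sigma:\mathbf{Set}$, from $a=_\sigma b$ infer $a\doteq b$. If also $x{:}\sigma\vdash\tau:\mathbf{Set}$, then from $\forall x{:}\sigma\,\exists y{:}\tau\;\Phi[x,y]$ infer $\exists f{:}\Pi_{x:\sigma}\tau\;\forall x{:}\sigma\;\Phi[x,f(x)]$.

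**(D) Isomorphism rules.** The relation $=_\sigma$ is an equivalence relation and satisfies the substitution rule of the introduction. For $a,b:S_{x:\sigma}\Phi$, isomorphism in $\sigma$ implies isomorphism in the subtype.

Let $\mathrm{Bij}[u,v]$ be the subtype of bijections in $u\to v$. Given sets $u,v$, a bijection $f:\mathrm{Bij}[u,v]$ and a family $\alpha{:}\mathbf{Set}\vdash\tau[\alpha]:\mathbf{Set}$, write $C^\tau_f$ for $\mathbf{Carrier}(u)(v)(f)(\lambda\alpha{:}\mathbf{Set}\;\tau[\alpha])$. The carrier rules are

$$C^\tau_f:\mathrm{Bij}[\tau[u],\tau[v]],\qquad \forall h{:}\tau[u]\;\;(u,h)=_{\Sigma_{\alpha:\mathbf{Set}}\tau[\alpha]}(v,C^\tau_f h),$$
$$C^\alpha_f\doteq f,\qquad C^w_f\doteq\mathrm{id}_w\quad(\alpha\text{ not free in }w),$$
$$C_f^{\tau\times\nu}\doteq\lambda z\;(C^\tau_f\pi_1z,\;C^\nu_f\pi_2z),\qquad C_f^{\tau\to\nu}(k)(C^\tau_fa)\doteq C^\nu_f(k(a)).$$

**(E) Identity types, induction and univalence.** We have $\mathrm{refl}(a):\mathrm{Id}_\sigma(a,a)$, and $a=_\sigma b$ holds exactly when $\mathrm{Id}_\sigma(a,b)$ is inhabited. Pointwise identifications of functions give identifications of functions. For each $i$ there is a constant

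$$J_i:\Pi_{\alpha:U_i}\Pi_{a:\alpha}\Pi_{M:\Pi_{b:\alpha}(\mathrm{Id}_\alpha(a,b)\to U_i)}\;M(a)(\mathrm{refl}(a))\to\Pi_{b:\alpha}\Pi_{p:\mathrm{Id}_\alpha(a,b)}M(b)(p)$$

with $J_i(\alpha)(a)(M)(d)(a)(\mathrm{refl}(a))\doteq d$. The empty set, a singleton, $\mathbf{Bool}$ and a set $\mathbb N$ have their usual constructors, dependent eliminators into each $U_i$, and computation rules.

For $w:\alpha\to\beta$ put

$$\mathrm{isEquiv}(w)=\big(\Sigma_{g:\beta\to\alpha}\Pi_{x:\alpha}\mathrm{Id}_\alpha(g(wx),x)\big)\times\big(\Sigma_{h:\beta\to\alpha}\Pi_{y:\beta}\mathrm{Id}_\beta(w(hy),y)\big).$$

For each $i\ge0$ there is a constant

$$\mathrm{ua}_i:\Pi_{\alpha,\beta:U_i}\Pi_{w:\alpha\to\beta}\;\mathrm{isEquiv}(w)\to\mathrm{Id}_{\Sigma_{\gamma:U_i}(\gamma\to\beta)}\big((\alpha,w),(\beta,\mathrm{id})\big).$$

Since $\mathrm{isEquiv}(w)$ is a mere proposition, this makes $\Sigma_{\alpha:U_i}(\alpha\simeq\beta)$ contractible. That is a standard form of the univalence axiom [8, §§4.3, 5.8].

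Groups (A)–(D) include the system of [1] and the higher function rules proposed there. We read that system with full classical logic and make two of its intentions explicit. First, bijections are onto, although the printed definition asks only for injectivity. Second, its choice rule has the premise $\Pi_{x:\sigma}\tau:\mathbf{Set}$, which in its semantics means that $\sigma$ and $\tau$ are sets. We must spell this out because the empty type $\Pi_{\alpha:\mathbf{Two}}\alpha$ is a set.

**Lemma 3.1.** The following are derivable in the system of [1], for set-valued families $\tau,\nu$ and bijections $f:u\to v$ and $g:v\to v'$.

(a) If $\alpha{:}\mathbf{Set};h{:}\tau[\alpha]\vdash\Phi[\alpha,h]:\mathbf{Bool}$, then $\Phi[u,h]\Leftrightarrow\Phi[v,C^\tau_fh]$.

(b) If $\alpha{:}\mathbf{Set};h{:}\tau[\alpha]\vdash e[\alpha,h]:\nu[\alpha]$, then $e[v,C^\tau_fh]\doteq C^\nu_f\,e[u,h]$.

(c) $C^\tau_g\circ C^\tau_f\doteq C^\tau_{g\circ f}$ and $C^\tau_{\mathrm{id}}\doteq\mathrm{id}$.

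*Proof.* For (a), substitute the isomorphic pairs $(u,h)$ and $(v,C^\tau_fh)$ into $\Phi[\pi_1z,\pi_2z]$. For (b), apply (a) to the family $\tau\times\nu$ and the formula $e[\alpha,\pi_1z]=_{\nu[\alpha]}\pi_2z$.

For (c), fix $h:\tau[u]$. On the family $(u\to\alpha)\times\tau[\alpha]$ consider the following property of a pair $(k,h')$:

$$\exists j{:}\mathrm{Bij}[u,\alpha]\;\;\big(j=_{u\to\alpha}k\;\wedge\;C^\tau_jh=_{\tau[\alpha]}h'\big).$$

It holds of $(f,C^\tau_fh)$. The carrier along $g$ sends this pair to $(g\circ f,\,C^\tau_gC^\tau_fh)$, so (a) gives the first equation. In particular $C^\tau_{\mathrm{id}}$ is an idempotent bijection, hence the identity. ∎

**Theorem 3.2 (Main Theorem).** Assume ZFC and inaccessible cardinals $\kappa_0<\kappa_1<\cdots$. There is a value space with the following properties.

1. Every well-formed expression denotes a value, and all the rules (A)–(E) are sound.
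2. $\mathbb V_i$ contains every atom-free tagged object of rank less than $\kappa_i$.
3. If $\Gamma\models\sigma:\mathbf{Set}$ and $\Gamma;x{:}\sigma\models\tau:\mathbf{Set}$, then $\Pi_{x:\sigma}\tau$ denotes the full set-theoretic product.
4. For a set-valued family $\tau$, members $(u,h)$ and $(v,k)$ of $\Sigma_{\alpha:\mathbf{Set}}\tau[\alpha]$ are isomorphic exactly when $C^\tau_fh=k$ for some bijection $f:u\to v$.

Parts 3 and 4 show that isomorphism of groups, graphs and topological spaces keeps its ordinary meaning. Part 4 corresponds to the structure rule of [3]. As in [1], and unlike [2, 3, 4], an arbitrary small set of values need not be a value.

## 4 Simplicial Values

**Background.** We use the Kan–Quillen model structure on simplicial sets [17]. A *subcomplex* is a simplicial subset. Anodyne maps are the injective weak equivalences, and the pushout product of an injection with an anodyne map is anodyne.

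A fibration is *$\kappa$-small* if its pullback to each simplex has fewer than $\kappa$ simplices. It is a *covering* if each such pullback has the form $\Delta^n\times S$ for a set $S$. Coverings are the maps with unique lifts against anodyne maps. They correspond to set-valued functors on the fundamental groupoid of the base [16, Appendix I].

For inaccessible $\kappa$ we take three facts from [7].

- **(H1)** The dependent product of a fibration along a fibration is a fibration (Lemma 2.3.1).
- **(H2)** A $\kappa$-small fibration over a horn is the restriction of a $\kappa$-small fibration over the simplex (Theorem 2.2.1).
- **(H3)** Let $K\subseteq L$, let $A\to K$ and $B\to L$ be $\kappa$-small fibrations, and let $w:A\to B|_K$ be a weak equivalence over $K$. There are a $\kappa$-small fibration $E\to L$ and a weak equivalence $E\to B$ over $L$ whose restriction over $K$ is isomorphic to $w$ (proof of Theorem 3.4.1).

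**Points.** For finite $F\subset(0,1)$ let $[F]$ be the ordered set of components of $(0,1)\setminus F$. Write $\Delta^F$ for the corresponding simplex and $X_F$ for the set of maps $\Delta^F\to X$. An inclusion $F\subseteq G$ gives a surjection $[G]\to[F]$, and hence an injection $X_F\to X_G$. Put

$$|X|=\varinjlim_F X_F.$$

This is the set of points of the geometric realization [11]. We regard $X_F$ as a subset of $|X|$. The identity of $\Delta^F$ is a point $\iota_F\in|\Delta^F|$.

Being a directed colimit of evaluations, $|\cdot|$ preserves finite limits, colimits and images. For a subcomplex $A\subseteq X$ we have $|A|\cap X_F=A_F$, because the surjections $[G]\to[F]$ split. So a map lands in $A$ if its realization lands in $|A|$, and a map with bijective realization is an isomorphism. We use these facts freely.

**The Hierarchy.** For a simplicial set $X$, an $n$-simplex of $\mathrm{Col}(X)$ is a subcomplex $A\subseteq\Delta^n\times X$ such that $A\to\Delta^n$ is a fibration. An $n$-simplex of $\mathrm{Fun}(X)$ is such an $A$ together with a map $A\to X$. Simplicial operators act by pullback. The operation

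$$T(X)=\{\mathbf{True},\mathbf{False}\}\sqcup(X\times X)\sqcup\mathrm{Col}(X)\sqcup\mathrm{Fun}(X)$$

preserves inclusions.

For $\alpha<\sup_i\kappa_i$ we define increasing simplicial sets $W_\alpha$, each containing $T_{<\alpha}=\bigcup_{\beta<\alpha}T(W_\beta)$. Start with $W_0=\emptyset$ and take unions at limits. To obtain $W_{\alpha+1}$, form the pushout $W_\alpha\sqcup_{T_{<\alpha}}T(W_\alpha)$. Then attach one *fresh* $n$-cell along every map from $\partial\Delta^n$ into this pushout, for all $n\ge0$.

Let $W$, $\mathrm{Col}$ and $\mathrm{Fun}$ be the unions of the $W_\alpha$, the $\mathrm{Col}(W_\alpha)$ and the $\mathrm{Fun}(W_\alpha)$. The truth values, $W\times W$, $\mathrm{Col}$ and $\mathrm{Fun}$ are disjoint subcomplexes of $W$. Put $V_i=W_{\kappa_i}$. A map into $W$ has *level $i$* if it lands in $V_i$, and is *bounded* if it has some level.

**Values.** The points of these four subcomplexes will be the truth values, pairs, collections and functions. All other points of $W$ will be atoms. There are tautological subcomplexes $\mathrm{El}\subseteq\mathrm{Col}\times W$ and $\mathrm{Dom}\subseteq\mathrm{Fun}\times W$, and an evaluation map $\mathrm{ev}:\mathrm{Dom}\to W$. We call $x$ a *member* of $\sigma\in|\mathrm{Col}|$ when $(\sigma,x)\in|\mathrm{El}|$. The *graph* of $f\in|\mathrm{Fun}|$ sends $x$ to $|\mathrm{ev}|(f,x)$ whenever $(f,x)\in|\mathrm{Dom}|$.

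For example, let $F$ be a singleton and let $\sigma\in\mathrm{Col}_F$ be a covering of an edge. Its members are edges that match one set of vertices with another. Thus $\sigma$ is both a collection and a bijection, as are the set values of [1].

Appendix A proves properties (4.1)–(4.7).

**(4.1) Classification.** Maps $\sigma:X\to\mathrm{Col}$ of level $i$ correspond to subcomplexes $A\subseteq X\times V_i$ that are $\kappa_i$-small fibrations over $X$. Here $|A|=\{(\rho,x):x\in|\sigma|\rho\}$. Such an $A$ with a map $g:A\to V_i$ corresponds to a map $f:X\to\mathrm{Fun}$ of level $i$, and $|f|\rho$ has graph $x\mapsto|g|(\rho,x)$.

**(4.2) Extensionality.** A point of $\mathrm{Col}$ is determined by its members, and a point of $\mathrm{Fun}$ by its graph. The components, members, inputs and outputs of a point appear at earlier stages than the point itself.

By recursion on stages, (4.2) identifies $|W|$ with a set of tagged objects. We define $\mathbb V_i=|V_i|$.

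**(4.3) Products.** Let $\sigma:X\to\mathrm{Col}$ classify $A$ and let $\tau:A\to\mathrm{Col}$ classify $B$, both with level $i$. The dependent product $\Pi_AB\to X$ is classified by a map of level $i$. Its value at $\rho$ is the collection of all function values $f$ with domain $|\sigma|\rho$ such that $f(x)\in|\tau|(\rho,x)$ for all $x$.

**(4.4) Realignment.** Let $K\subseteq L$ and let $B\to L$ be a $\kappa_i$-small fibration. Every embedding $B|_K\to K\times V_i$ over $K$ extends to an embedding $B\to L\times V_i$ over $L$.

Let $I$ be the nerve of the groupoid with objects $0,1$ and one arrow from each object to each object. It is a countable contractible Kan complex. Embed it in $V_0$ by (4.4), and let $\mathbb I$ be the resulting collection $|I|$. For a fibration $A\to X$, write $A^I\to X$ for its fiberwise path space. By (4.3), when $A$ is classified by $\sigma$, the points of $A^I$ over $\rho$ are exactly the paths in $|\sigma|\rho$.

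**(4.5) Discreteness.** A collection $\sigma\in\mathrm{Col}_F$ is discrete if and only if its fibration over $\Delta^F$ is a covering. In that case every path in $\sigma$ is constant.

**(4.6) Universes.** Each $U_i$ is a vertex of $\mathrm{Col}\cap V_{i+1}$.

**(4.7) Atom-free objects.** Every atom-free object of rank less than $\kappa_i$ is a vertex of $V_i$. Atom-free collections of such rank are discrete.

**Evaluation Properties.** We give the language a constant for each vertex of $W$. Appendix B proves the following.

**(4.8)** For each well-formed context $\Gamma$ with $n$ variables there is a subcomplex $\hat\Gamma\subseteq V_i^n$, for some $i$, with $|\hat\Gamma|=[\![\Gamma]\!]$. For each $e$ well formed in $\Gamma$ there is a bounded map $\hat e:\hat\Gamma\to W$ with $|\hat e|=[\![e]\!]$.

**(4.9)** Each $U_i$ is closed under $\Sigma$, $\Pi$, $S$ and $\mathrm{Id}$. A product of sets over a set contains all dependent functions.

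**(4.10)** Let $\Gamma=x_1{:}\sigma_1;\dots;x_n{:}\sigma_n$ be well formed and let $g:\hat\Gamma\to W$ be bounded. There is a constant $c$ with $[\![c(x_1)\cdots(x_n)]\!]=|g|$. If $|g|\rho\in[\![\tau]\!]\rho$ for all $\rho$, then $\models c:\Pi_{x_1:\sigma_1}\cdots\Pi_{x_n:\sigma_n}\tau$.

## 5 Soundness

In this section we take (4.1)–(4.10) as given. The rules (A) follow directly from the semantic clauses and Lemma 2.1. The only extra point is that $\Pi$-introduction needs a lambda expression to denote a value, which is (4.8). The rules (B) follow from (4.6), (4.7) and (4.9). The first rule of (C) is the definition of discreteness. The second follows from (4.9) and the axiom of choice.

**Theorem 5.1.** The substitution, equivalence and subtype rules of (D) are sound.

*Proof.* Suppose the premises of the substitution rule are valid. By Lemma 2.1 the expression $\lambda t{:}\mathbb I\;e[p(t)]$ is well formed in $\Gamma;p{:}\mathrm{Id}_\sigma(u,w)$. By (4.8) it denotes a value, which is a path in $\tau$ from $e[u]$ to $e[w]$. Every interpretation of $\Gamma$ extends to this context, so the conclusion is valid.

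Reflexivity is witnessed by $\mathrm{refl}(a)=\lambda t{:}\mathbb I\;a$. Since $\mathbf{Bool}$ is discrete, symmetry and transitivity follow by substitution into the formulas $x=_\sigma a$ and $a=_\sigma x$.

Finally, let $p$ be a path in $\sigma$ starting in $S_{x:\sigma}\Phi$. Then $\lambda t\;\Phi[p(t)]$ is a path in $\mathbf{Bool}$, and is constant by (4.5). So $p$ is a path in the subtype. ∎

**Lemma 5.2.** Let $\Delta$ be a context of variable declarations with $\Delta\models\alpha,\beta:U_i$ and $\Delta\models w:\alpha\to\beta$. Let $A\to B$ be the induced map of fibrations over $\hat\Delta$. Suppose that it is a weak equivalence, and an isomorphism if $i=0$. Then some expression in context $\Delta$ denotes a path from $(\alpha,w)$ to $(\beta,\mathrm{id})$ in $\Sigma_{\gamma:U_i}(\gamma\to\beta)$.

*Proof.* Put $L=\hat\Delta\times I$ and $K=\hat\Delta\times\{0,1\}$. Apply (H3) to $B\times I\to L$ and the map $w\sqcup\mathrm{id}:A\sqcup B\to B\sqcup B$ over $K$. We obtain a $\kappa_i$-small fibration $E\to L$ and a map $r:E\to B\times I$ restricting to $w$ and $\mathrm{id}$. For $i=0$ take instead the covering $E=B\times I$, identified with $A$ over $0$ by means of $w$.

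By (4.4) we may take $E\subseteq L\times V_i$, with restrictions literally equal to $A$ and $B$. By (4.1), $E$ and the composite $E\to B\times I\to B\to V_i$ give level $i$ maps $L\to\mathrm{Col}$ and $L\to\mathrm{Fun}$. Their pair takes values in $\Sigma_{\gamma:U_i}(\gamma\to\beta)$ and has the required values at $0$ and $1$. Since $L$ is the complex of $\Delta;t{:}\mathbb I$, (4.10) provides the expression. ∎

**Theorem 5.3.** The constants of (E) can be chosen so that its rules are sound.

*Proof.* The relation between $\mathrm{Id}$ and $=_\sigma$ is clause 8. If $H:\Pi_{x:\sigma}\mathrm{Id}_\tau(f(x),g(x))$, then $\lambda t\,\lambda x\;H(x)(t)$ is a path from $f$ to $g$.

For $J_i$, let $\Delta$ declare $\alpha,a,M,d$, and let $\Delta'$ also declare $b,p$. Let $A\to\hat\Delta$ be classified by $\alpha$. The projection $\hat\Delta'\to\hat\Delta$ is the pullback along $a$ of the trivial fibration $\mathrm{ev}_0:A^I\to A$. Its section given by $(a,\mathrm{refl}(a))$ is therefore anodyne. Over that section, $d$ is a section of the fibration classified by $M(b)(p)$. Extend it to $\hat\Delta'$ by lifting. The result is a map of level $i$, and (4.10) gives $J_i$ with its computation rule.

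Take $\mathbb N$ to be the atom-free set of finite ordinals. Let $\Delta$ declare a motive $M:\mathbb N\to U_i$, a base case $z$ and a step $s$. The complex of $\Delta;n{:}\mathbb N$ is a disjoint union of copies of $\hat\Delta$. On copy $n$ use $\hat r_n$, where $r_0=z$ and $r_{n+1}=s(n)(r_n)$. These maps all have level $i$, so (4.10) gives the eliminator. The three finite sets are treated in the same way.

For $\mathrm{ua}_i$, let $\Delta$ declare $\alpha,\beta,w$ and a member of $\mathrm{isEquiv}(w)$. Applying (4.8) to its components gives maps $g,h:B\to A$, a homotopy $A\times I\to A$ from $gw$ to the identity, and a homotopy $B\times I\to B$ from $wh$ to the identity. Hence $A\to B$ is a weak equivalence. If $i=0$ the paths are constant by (4.5), so it is an isomorphism. Lemma 5.2 and (4.10) now give $\mathrm{ua}_i$. ∎

**Theorem 5.4.** The constant $\mathbf{Carrier}$ can be chosen so that its rules are sound.

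*Proof.* For $X:\mathbb I\to\mathbf{Set}$, call a member of $\Pi_{t:\mathbb I}X(t)$ a *thread*. Evaluation at $0$ maps the complex of the context $(X;\,s{:}\Pi_tX(t))$ to that of $(X;\,x{:}X(0))$. On $n$-simplices it restricts sections of a covering along the anodyne map $\Delta^n\times\{0\}\to\Delta^n\times I$. It is therefore an isomorphism, and the same holds for evaluation at $1$.

So each member of $X(0)$ starts a unique thread. By (4.10) there is a constant $\mathrm{tr}$ such that $\mathrm{tr}(X)$ is the bijection $X(0)\to X(1)$ sending the start of each thread to its end.

In the context $u,v{:}\mathbf{Set};\,f{:}\mathrm{Bij}[u,v]$, the map induced by $f$ is bijective on points and hence an isomorphism. Lemma 5.2 gives a path $t\mapsto(p(t),r(t))$ from $(u,f)$ to $(v,\mathrm{id})$. Using (4.10), choose $\mathbf{Carrier}$ so that for $G:\mathbf{Set}\to\mathbf{Set}$

$$\mathbf{Carrier}(u)(v)(f)(G)=\mathrm{tr}(\lambda t\;G(p(t))).$$

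This has the required type. We check the other rules using threads of $\lambda t\;\tau[p(t)]$. All the lambda expressions below denote values by (4.8).

- If $s$ is the thread starting at $h$, then $\lambda t\,(p(t),s(t))$ is a path from $(u,h)$ to $(v,C^\tau_fh)$.
- If $\tau=\alpha$, then $\lambda t\;r(t)(s(t))$ is a path in the set $v$ from $f(s(0))$ to $s(1)$. These are therefore equal.
- If $\tau=w$ does not contain $\alpha$, a thread is a path in a set and is constant.
- If $s$ and $s'$ are threads for $\tau$ and $\nu$, then $\lambda t\,(s(t),s'(t))$ is a thread for $\tau\times\nu$. Its ends give the product rule.
- If $s$ and $s'$ are threads for $\tau\to\nu$ and $\tau$, then $\lambda t\;s(t)(s'(t))$ is a thread for $\nu$. Its ends give the function rule. ∎

*Proof of Theorem 3.2.* Part 1 is (4.8) together with this section. Parts 2 and 3 are (4.7) and (4.9). In part 4 every bijection is a value by part 3, so one direction is a carrier rule. For the other, consider the property $\exists f{:}\mathrm{Bij}[u,\beta]\;C^\tau_fh=_{\tau[\beta]}k'$ of a pair $(\beta,k')$. It holds of $(u,h)$ by Lemma 3.1(c), and hence of every isomorphic pair. ∎

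## 6 Extensions and Conclusions

A closed type denotes a vertex of $\mathrm{Col}$, which is a Kan subcomplex of $W$. Its isomorphism classes have a simple description.

**Lemma 6.1.** Let $\sigma$ be a closed type with complex $A$. Then $a=_\sigma b$ if and only if $a$ and $b$ lie in the same component of $A$.

*Proof.* A path is represented by a map $\Delta^F\times I\to A$, whose domain is connected. Conversely, let $a,b\in A_F$ lie in one component. Join their first vertices by an edge and extend it along the anodyne map $\Delta^1\to I$. Then extend along the anodyne inclusion of $(\Delta^F\times\{0,1\})\cup(\{0\}\times I)$ into $\Delta^F\times I$. ∎

**Natural Functions.** Restricting $\mathbf{Set}\to\mathbf{Set}$ to values leaves exactly the expected constructions.

**Proposition 6.2.** The isomorphism classes of $\mathbf{Set}\to\mathbf{Set}$ correspond bijectively to the natural isomorphism classes of endofunctors of the groupoid of sets of size less than $\kappa_0$.

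*Proof.* Let $Z$ be the complex of $\mathbf{Set}$. Let $\mathcal G$ have the vertices of $Z$ as objects and all bijections between them as arrows. It is equivalent to the groupoid in the statement. Transport in coverings defines a map $Z\to N\mathcal G$ that is bijective on vertices.

Consider a lifting problem against $\partial\Delta^n\subset\Delta^n$ with $n\ge1$. The simplex of $N\mathcal G$ determines a covering of $\Delta^n$. Over the boundary this is canonically isomorphic to the given embedded covering. Extending the embedding by (4.4) solves the problem. So $Z\to N\mathcal G$ is a trivial fibration.

By (4.3) the complex of $\mathbf{Set}\to\mathbf{Set}$ is $Z^Z$, which is thus homotopy equivalent to $N(\mathcal G^{\mathcal G})$. Now apply Lemma 6.1. ∎

**Definite Descriptions.** The rules proposed in [1, §6] are

$$\frac{u=_\sigma w}{\mathbf{The}(\sigma,u)\doteq\mathbf{The}(\sigma,w)}\qquad\qquad\frac{u:\sigma}{\mathbf{The}(\sigma,u):\sigma\qquad\mathbf{The}(\sigma,u)=_\sigma u}.$$

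Hodges and Shelah [15] study the relation between such uniform choices and the splitting of extensions of automorphism groups. Our counterexample rests on that idea and the nonsplit extension $\mathbb Z/4\to\mathbb Z/2$.

**Theorem 6.3.**

(a) For each closed type $\sigma$, our value space has a constant $\mathbf{The}(\sigma,-):\sigma\to\sigma$ making these rules sound in every context.

(b) If $\sigma$ may contain a free set variable, the rules are inconsistent with the system of [1], read as in Section 3.

*Proof.* For (a), choose a vertex in each component of the complex of $\sigma$ and map the component constantly to it. Then apply (4.10) and Lemma 6.1.

For (b) we reason inside the system. Let $D$ be the subtype of $\mathbf{Bool}$ consisting of $\mathbf{True}$ and $\mathbf{False}$, and let $Q=D\times D$. Choice applied to finite tables gives the swap $n:D\to D$, a four-cycle $s:Q\to Q$, and a map $q:Q\to D$ with $qs=nq$. We add these and their properties to the context and derive a contradiction. Put

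$$\sigma[\alpha]=\Sigma_{\beta:\mathbf{Set}}\;(\beta\to\beta)\times(\beta\to\alpha).$$

For $\alpha:\mathbf{Set}$ and $k:D\to\alpha$ write

$$(M_{\alpha,k},(R_{\alpha,k},P_{\alpha,k}))=\mathbf{The}\big(\sigma[\alpha],(Q,(s,kq))\big).$$

The carrier along $s$ takes $(s,knq)$ to $(s,kq)$. By the first description rule, replacing $k$ by $kn$ leaves $M$, $R$ and $P$ unchanged up to $\doteq$. Hence the following operations on the set $E[\alpha]=\Sigma_{k:D\to\alpha}M_{\alpha,k}$ are well typed:

$$R(k,b)=(k,R_{\alpha,k}b),\qquad N(k,b)=(kn,b),\qquad P(k,b)=P_{\alpha,k}b.$$

They satisfy $N^2=\mathrm{id}$, $NR=RN$ and $PN=P$.

Let $c=C^E_n:E[D]\to E[D]$. Lemma 3.1(c) gives $c^2=\mathrm{id}$. Lemma 3.1(b) gives

$$cR=Rc,\qquad cN=Nc,\qquad Pc=nP,\qquad \pi_1(cz)=n\circ\pi_1(z).$$

So $d=cN$ is an involution that commutes with $R$ and satisfies $Pd=nP$. It changes a first component $k$ to $nkn$, and therefore preserves the fiber over $k=\mathrm{id}$. Thus $\mathbf{The}(\sigma[D],(Q,(s,q)))$ has the following property of members $(\beta,(R',P'))$ of $\sigma[D]$:

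$$\exists\delta{:}\beta\to\beta\;\;\big(\delta^2=\mathrm{id}\;\wedge\;\delta R'=R'\delta\;\wedge\;P'\delta=nP'\big).$$

By substitution of isomorphics, $(Q,(s,q))$ has it too. A map commuting with the four-cycle $s$ is a power of $s$, and $q\delta=nq$ forces that power to be odd. Then $\delta^2=s^2\ne\mathrm{id}$, a contradiction. ∎

Both extensions proposed in [1] are now accounted for. Unrestricted descriptions up to isomorphism are inconsistent. Higher functions, given the inaccessibles, have a naive semantics, and the same semantics supports univalence at every level.

## Appendix A. The Value Properties

By induction and inaccessibility, $W_\alpha$ has fewer than $\kappa_i$ simplices when $\alpha<\kappa_i$. By regularity, any set of fewer than $\kappa_i$ simplices of $V_i$ lies in one such $W_\alpha$. The construction uses only pushouts of inclusions, so

$$W_\alpha\cap\bigcup_\beta T(W_\beta)=T_{<\alpha}.\tag{$*$}$$

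The next lemma is the reason a naive semantics is possible. It says that the fiber over one interior point sees the whole of a fibration.

**Lemma A.1.** Let $A\to\Delta^F$ be a fibration and $A'\subseteq A$ a subcomplex. If $|A'|$ contains every point of $A$ over $\iota_F$, then $A'=A$.

*Proof.* Let $a$ be a simplex over $\theta:[m]\to[F]$. Insert one element into $[m]$ for each element missed by $\theta$. This factors $\theta$ as a monotone injection $[m]\to[k]$ followed by a monotone surjection $s:[k]\to[F]$. Since $\Delta^m\to\Delta^k$ is anodyne, $a$ is a face of a simplex $\bar a$ over $s$.

Form $G\supseteq F$ by adding $\#s^{-1}(j)-1$ points inside each component $j\in[F]$. The surjection $[G]\to[F]$ is then $s$. Regarded as an element of $A_G$, the simplex $\bar a$ is a point over $\iota_F$. So $\bar a$, and with it $a$, belongs to $A'$. ∎

**Proof of (4.1).** A compatible family of subcomplexes of $\Delta^n\times V_i$, indexed by the simplices of $X$, is the same thing as a subcomplex of $X\times V_i$. Being a fibration can be tested after pullback to simplices. By $(*)$ and the size bounds, such a pullback is a simplex of $\mathrm{Col}\cap V_i$ exactly when it is a fibration with fewer than $\kappa_i$ simplices. The same argument applies to $\mathrm{Fun}$. The formulas for members and graphs hold because $A$ is a pullback of $\mathrm{El}$ or $\mathrm{Dom}$, and $|\cdot|$ preserves pullbacks. ∎

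**Proof of (4.2).** Represent two collections with the same members at a common $F$, by $A,A'\subseteq\Delta^F\times W$. They have the same points over $\iota_F$. Lemma A.1 gives $A=A\cap A'=A'$.

Two functions with the same graph therefore have the same domain $A$. Their maps $A\to W$ agree by Lemma A.1 applied to the equalizer.

Finally, a point that first appears in $T(W_\beta)$ has its constituents in $|W_\beta|$. By $(*)$ it is not itself in $|W_\beta|$. ∎

**Proof of (4.3).** Let $P\subseteq X\times\mathrm{Fun}$ consist of the simplices $(\xi,(D,g))$ such that $D=\xi^*A$ and the graph of $g$ lies in $\xi^*B$. By (4.1), the simplices over $\xi$ are precisely the sections of $\xi^*B\to\xi^*A$, and they lie in $V_i$. So $P$ is the dependent product. It is a fibration by (H1), and is $\kappa_i$-small by inaccessibility. Its points over $\rho$ are function values of the stated kind.

Conversely, let $f$ be any such function value. Choose $F$ with $\rho\in X_F$ and $f=(D,g)\in\mathrm{Fun}_F$. The collections $D$ and $\rho^*A$ have the same members, so they are equal by (4.2). The simplices $d$ of $D$ with $(d,g(d))\in\rho^*B$ form a subcomplex. By the assumption on $f$, it contains all points over $\iota_F$. By Lemma A.1 it is all of $D$, and hence $(\rho,f)\in|P|$. ∎

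**Proof of (4.4).** We must extend a map $g:B|_K\to V_i$ while keeping it injective on the simplices over each simplex of the base. The complex $L$ is obtained from $K$ by attaching cells, and pullback along $B\to L$ preserves colimits. It therefore suffices to treat $K=\partial\Delta^n$ and $L=\Delta^n$.

Now $B$ has fewer than $\kappa_i$ simplices, and $g$ lands in some $W_\alpha$ with $\alpha<\kappa_i$. Well-order the nondegenerate simplices of $B$ outside $B|_K$ in nondecreasing order of dimension. Recursively send the $\xi$th to the fresh cell of $W_{\alpha+\xi+1}$ having the required boundary. All these stages lie below $\kappa_i$.

The chosen cells are distinct and nondegenerate. Every simplex is uniquely a degeneracy of a nondegenerate one, so the extension is injective on the simplices outside $B|_K$. Two simplices over the same simplex of $L$ are either both in $B|_K$ or both outside it. The extension is therefore fiberwise injective. ∎

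**Proof of (4.5).** Let $A\to\Delta^F$ represent $\sigma$. If it is a covering, unique lifting makes $\mathrm{ev}_0:A^I\to A$ an isomorphism. Its inverse is the constant path map, so every path is constant.

Conversely, suppose that $\sigma$ is discrete. Then $\mathrm{ev}_0$ and $\mathrm{ev}_1$ agree on the points of $A^I$ over $\iota_F$, and hence agree everywhere by Lemma A.1. Take two solutions $L\to A$ of a lifting problem for an anodyne inclusion $K\subseteq L$. Lifting against $(K\times I)\cup(L\times\{0,1\})\subseteq L\times I$ gives a map $L\to A^I$ with these solutions as its ends. They are therefore equal, and $A$ is a covering. ∎

**Proof of (4.6).** For $i\ge1$ let $Z_i=\mathrm{Col}\cap V_i$. Let $Z_0$ be the subcomplex of coverings in $\mathrm{Col}\cap V_0$. Using (4.5) for $i=0$, the points of $Z_i$ are exactly the members of $U_i$.

A horn in $Z_i$ classifies an embedded $\kappa_i$-small fibration over that horn. Extend the fibration over the simplex by (H2). When $i=0$, use instead that a covering of a horn is trivial and so extends to a covering. Extend the embedding by (4.4). The classifying simplex fills the horn.

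Thus $Z_i$ is a Kan subcomplex of $V_i$. It is a vertex of $\mathrm{Col}(V_i)\subseteq V_{i+1}$. ∎

**Proof of (4.7).** Use induction on rank. Truth values and pairs of vertices are vertices. An atom-free collection of rank less than $\kappa_i$ has fewer than $\kappa_i$ members, all of them vertices of $V_i$ by induction. These vertices and their degeneracies form a covering of $\Delta^0$ with exactly the given points. Any assignment of vertices to them is a simplicial map. So (4.1) handles both collections and functions, and (4.5) gives discreteness. ∎

## Appendix B. The Evaluation Properties

**Proof of (4.8).** We use simultaneous induction on the clauses establishing well-formedness. If an expression always denotes a truth value, a pair, a collection or a function, its map lands in the corresponding subcomplex of $W$, because its realization does. In each case we choose a common level for the finitely many maps involved. Write $A\to\hat\Gamma$ for the fibration classified by $\hat\sigma$, and $B\to A$ for that classified by $\hat\tau$.

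- *Contexts.* The empty context has complex $\Delta^0$. By (4.1), $\Gamma;x{:}\sigma$ has complex $A$. The context $\Gamma;\Phi$ has complex $\hat\Phi^{-1}(\mathbf{True})$.

- *Variables and constants.* Use projections and constant maps. The constants $\mathbf{Bool}$, $\mathbb I$ and $U_i$ are vertices.

- *Pairs, projections, $\neg$ and $\vee$.* Compose with the corresponding simplicial maps.

- *$\lambda x{:}\sigma\;e$.* Apply (4.1) to $A$ and $\hat e:A\to W$.

- *$f(e)$.* The realization of $(\hat f,\hat e)$ lands in $|\mathrm{Dom}|$, so the map lands in $\mathrm{Dom}$. Compose with $\mathrm{ev}$, which preserves level.

- *$\Sigma_{x:\sigma}\tau$.* The composite $B\to\hat\Gamma$ is a fibration, and is $\kappa_i$-small by regularity. Pairing embeds $B\subseteq\hat\Gamma\times V_i\times V_i$ in $\hat\Gamma\times V_i$. Apply (4.1).

- *$\Pi_{x:\sigma}\tau$.* This is (4.3).

- *$S_{x:\sigma}\Phi$.* The subcomplex $\hat\Phi^{-1}(\mathbf{True})$ is a union of components of $A$, and hence a fibration over $\hat\Gamma$. Apply (4.1).

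- *$\forall x{:}\sigma\;\Phi$.* The image of the fibration $\hat\Phi^{-1}(\mathbf{False})\to\hat\Gamma$ is a union of components. Send it to $\mathbf{False}$ and its complement to $\mathbf{True}$. This has the right realization because $|\cdot|$ preserves images.

- *$\mathrm{Id}_\sigma(a,b)$.* By (4.3), $A^I$ is embedded in $\hat\Gamma\times V_i$ with the paths as its points. The endpoint map $A^I\to A\times_{\hat\Gamma}A$ is a fibration by the pushout product property. Its pullback along the section given by $(\hat a,\hat b)$ is a fibration over $\hat\Gamma$ and a subcomplex of $A^I$. Apply (4.1).

- *$a=_\sigma b$.* Send the image of the preceding fibration to $\mathbf{True}$ and its complement to $\mathbf{False}$. ∎

**Proof of (4.9).** The four type constructions above preserve level $i$. This proves closure for $i\ge1$. For $i=0$ we must also check discreteness. A subtype of a discrete type is discrete. An identity type of a discrete type has at most one member, by (4.5).

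For $\Sigma$ and $\Pi$, fix $\rho\in\hat\Gamma_F$. By (4.5) both $A\to\hat\Gamma$ and $B\to A$ are coverings. So there are sets $S$ and $T_s$ with

$$\rho^*A\cong\Delta^F\times S,\qquad \rho^*B\cong\coprod_{s\in S}\Delta^F\times T_s.$$

The sum and product over $\Delta^F$ are the coverings with fibers $\coprod_sT_s$ and $\prod_sT_s$. The members of $[\![\sigma]\!]\rho$ correspond to the elements $s\in S$, and the members of the associated instance of $\tau$ to the elements of $T_s$. Hence the product contains every dependent function. ∎

**Proof of (4.10).** By (4.1), a bounded map on the complex of $\Gamma';x{:}\sigma$ gives a bounded map on $\hat\Gamma'$ whose values are the corresponding function values. Repeat this $n$ times to obtain a vertex $c$. Every function produced along the way is a value, so clause 7 gives the stated type. ∎
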